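# Prompting Is Enough: Optimal Worst-Group Robustness Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A foundation model can be prompted for a label and, separately, for a confounder. Worst-group error depends on how the two occur together, which a model trained on single-attribute captions is never told. We prove that this missing information can be recovered from unlabeled images. If each attribute acts on the image through its own mechanism, one convex program on the prompt scores identifies the image distribution of every group, and hence the optimal robust classifier. The mechanisms may be mixed by an unknown nonlinear map, the spurious correlation may be arbitrarily strong, and the confounder need not be predictable. For general distributions with a fixed number of groups, we determine the minimax excess worst-group error up to logarithms. It is $\sqrt{(S+\eta+1/n)/\rho}$, where $S$ is the synergy between attributes, $\eta$ the error of the scores, $n$ the number of unlabeled images and $\rho$ the smallest group mass. With exact scores and an Ising prior on $m$ attributes, polynomially many images suffice for all $2^m$ groups. In a Gaussian example where our method is optimal, zero-shot prediction, prompt projection, and group DRO on prompted groups with unlimited labels all fall to chance.

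## 1. Introduction

Zero-shot classifiers inherit the spurious correlations of their pretraining data. Setlur et al. (2024) observed that the same models are often good at recognizing the spurious attribute. Their method, Prompting for Robustness (PfR), annotates a labeled dataset with this attribute and runs group DRO (Sagawa et al., 2019). It needs class labels and an accurate confounder prediction. They left open whether robustness can be obtained without labels.

There is a reason for doubt. In their pretraining model, a caption describes the bird or the background, never both. An ideal encoder therefore learns $P(y\mid x)$ and $P(c\mid x)$, while the error on a group $(y,c)$ depends on $P(y,c\mid x)$. Two marginals do not determine a joint distribution. Existing label-free methods edit embeddings, and to our knowledge none is guaranteed to reach the optimal worst-group error in a nonparametric model.

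We show that the marginals suffice when they are read *across* images. Among all ways to couple the prompt scores on each image, choose one that makes the image least informative about the group. Under the usual generative model of spurious correlations, this choice gives exactly the true distribution of each group. Outside that model, its error is controlled by the *synergy* of the attributes, and no method has a better worst-case dependence on it.

Our contributions are as follows. First, we show that three existing uses of prompts can fail completely even with ideal pretraining (Sec. 3). Second, we prove that single-attribute prompts identify the group distributions (Sec. 4). Third, we give a label-free algorithm whose guarantee holds for every data distribution, and a matching lower bound (Secs. 5.1 and 5.2). Finally, we extend the guarantee to exponentially many groups, most of which never occur in the sample (Sec. 5.3).

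## 2. Problem setup

An image $x$, in a standard Borel space, has attributes $z=(z_1,\dots,z_m)\in\mathcal Z=\prod_i\mathcal Z_i$, where $m\ge2$ and $2\le|\mathcal Z_i|<\infty$. The label is $y=z_1$ and the confounders are $c=(z_2,\dots,z_m)$. Each of the $K=|\mathcal Z|$ values of $z$ is a group.

Under the joint law $P$, let $\mu$ be the law of $x$, let $\pi>0$ be the law of $z$, and let $P_z$ be the law of $x$ in group $z$. Write $L_P(x,z)=\frac{dP_z}{d\mu}(x)$, so that $P(z\mid x)=\pi(z)L_P(x,z)$. Define
$$\mathrm{err}^{\rm wg}(f)=\max_z P_z(f(x)\ne z_1),\qquad \mathrm{opt}=\inf_f \mathrm{err}^{\rm wg}(f).$$
The infimum is over all randomized classifiers of the raw image. No method can beat $\mathrm{opt}$, even with unlimited class and group labels.

**Prompt scores.** The ideal scores are $s(x)=(s_1,\dots,s_m)$, where $s_i(b\mid x)=P(z_i=b\mid x)$. A model supplies probability vectors $\hat s_i(\cdot\mid x)$. We call them *$\eta$-accurate* if $\mathbb E_\mu\sum_i\mathrm{TV}(\hat s_i,s_i)\le\eta$. This measures the fit to the pretraining distribution. It does not require any attribute to be predictable.

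Contrastive pretraining yields such scores. Suppose a caption $t_{i,b}$ reports the value $b$ of one uniformly chosen attribute $i$, and let $\pi_i$ be the law of $z_i$. Completing the square shows that the spectral contrastive loss (HaoChen et al., 2021) of encoders $\phi,\omega$ is a constant plus
$$\varepsilon_{\rm pre}=\mathbb E_x\mathbb E_{t_{i,b}}\big(\phi(x)^\top\omega(t_{i,b})-s_i(b\mid x)/\pi_i(b)\big)^2 ,$$
with $x$ and the caption drawn independently. Project $(\pi_i(b)\,\phi(x)^\top\omega(t_{i,b}))_b$ onto the simplex in $\ell_1$. By Cauchy–Schwarz, the resulting scores have $\eta\le m\sqrt{\varepsilon_{\rm pre}}$. The marginals $\pi_i$ are caption frequencies, which we take as known.

Our learner receives $\hat s$ and $2n$ unlabeled images drawn i.i.d. from $\mu$. It has no labels and does not know $\pi$. Throughout, $C$ denotes an absolute constant.

## 3. Existing uses of prompts can fail completely

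**Setup.** We add noise to the spurious feature in the model of Setlur et al. Let $y,c$ be uniform signs with $\mathbb E[yc]=\kappa<1$. Let $x=(u_1,u_2)$, with $u_1\sim\mathcal N(y,\sigma^2)$ and $u_2\sim\mathcal N(c,\sigma^2)$ conditionally independent. Then $\mathrm{opt}=\Phi(-1/\sigma)$. The ideal scores amount to $m_y=\mathbb E[y\mid x]$ and $m_c=\mathbb E[c\mid x]$. Consider three rules.

- *Zero-shot prediction* outputs $\mathrm{sign}(m_y)$.
- *PfR with unlimited labels* minimizes, over all classifiers, the worst population error on the groups $(y,\mathrm{sign}(m_c))$.
- *Projection* outputs $\mathrm{sign}(m_y-\kappa_\perp m_c)$, with $\kappa_\perp=\mathbb E[m_ym_c]/\mathbb E[m_c^2]$. For whitened image features, this is the effect of making the label prompt orthogonal to the confounder prompt.

**Proposition 3.1.** *For every $\sigma>0$, each rule satisfies $\liminf_{\kappa\to1}\mathrm{err}^{\rm wg}\ge1/2$.*

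The proof is in App. E. For small $\sigma$, both $\mathrm{opt}$ and the average error of the confounder prompt are tiny. High average confounder accuracy therefore does not protect PfR.

## 4. Theoretical analysis of single-attribute prompts

**Setup.** A *product function* has the form $L(x,z)=\prod_i a_i(x,z_i)$ with $a_i\ge0$. We call $P$ *factorized* if $L_P$ is a product function. This places no restriction on $\pi$. There are two main examples.

- *Independent mechanisms.* Here $x=G(u_1,\dots,u_m,\xi)$. The $u_i\sim M_i(\cdot\mid z_i)$ are independent given $z$, the noise $\xi$ is independent of $(z,u)$, and $G$ is measurable and injective. Both $G$ and the $M_i$ are unknown. The likelihood is a product in the coordinates $u$, and $G$ preserves likelihood ratios. This covers Sec. 3 and the model of Setlur et al.
- *A visible confounder.* If $c$ is a function of $x$, then $L_P(x,y,c)=L_P(x,y,c(x))\,\mathbb 1(c=c(x))$. This idealizes the regime in which PfR succeeds.

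Let $\Pi(s)$ be the set of distributions on $\mathcal Z$ with marginals $s_1,\dots,s_m$. For a candidate prior $\nu>0$, define
$$\ell(\nu,s)=\min_{r\in\Pi(s)}\mathrm{KL}(r\,\|\,\nu),\qquad F(\nu)=\mathbb E_\mu\,\ell(\nu,s(x)).\tag{1}$$
The minimizer $r_\nu(s)$ is the Sinkhorn rescaling of the table $\nu$ to the marginals $s$. The function $F$ is convex because KL is jointly convex. It depends only on the scores of unlabeled images.

### 4.1. Key insight and identification result

Let $Q^\nu$ draw $x\sim\mu$ and then $z\sim r_\nu(s(x))$. Let $P^\nu$ draw $z\sim\nu$ and then $x\sim P_z$. The learner can construct $Q^\nu$, whereas $P^\nu$ contains the unknown group distributions.

**Theorem 4.1** (prompts identify every group). *If $P$ is factorized, then for every $\nu>0$,*
$$F(\nu)-F(\pi)=\mathrm{KL}(Q^\nu\,\|\,P^\nu).$$
*Hence $\pi$ minimizes $F$, and every positive minimizer $\nu$ satisfies*
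$$\frac{dP_z}{d\mu}(x)=\frac{r_\nu(s(x))(z)}{\nu(z)}\qquad\text{for all } z \text{ and almost all } x .$$
*If the $P_z$ are linearly independent, then also $\nu=\pi$.*

The scores and $\mu$ thus determine the error of every classifier on every group. The proof is in App. A.

**Intuition.** The log-likelihood of a factorized law is a sum of single-attribute terms. All couplings of the scores therefore give it the same expectation. The unknown likelihood cancels when two priors are compared, so the observable loss gap equals a divergence from the truth.

### 4.2. The optimal robust prompt

**Corollary 4.2.** *Assume independent mechanisms, $m=2$ and $y\in\{\pm1\}$. Let $\Lambda(u_1)$ be the likelihood ratio of $M_1(\cdot\mid+)$ to $M_1(\cdot\mid-)$. For every $t>0$, the sign of $\Lambda-t$ equals the sign of*
$$s_1(+\mid x)-\sum_c\frac{t\,\pi(+,c)}{t\,\pi(+,c)+\pi(-,c)}\;s_2(c\mid x).$$

By the Neyman–Pearson lemma, an optimal robust classifier thresholds $\Lambda$, with randomization at ties. For ideal spectral encoders it is therefore a single linear combination of text embeddings, however nonlinear $G$ is. In Sec. 3 it is $\mathrm{sign}(m_y-\kappa m_c)$. Projection has the right form but the wrong coefficient. The right one is the correlation of the *attributes*, which Theorem 4.1 recovers.

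## 5. Prompt Coupling

Fix a known $\rho\le\min_z\pi(z)$, and let $\mathcal N_\rho$ be the set of priors with all entries at least $\rho$.

> **Algorithm 1: Prompt Coupling**
>
> **Input:** scores $\hat s$, and unlabeled images $x_1,\dots,x_n,x'_1,\dots,x'_n$.
>
> **Stage I: Recover the groups.**
> - Find $\hat\nu\in\mathcal N_\rho$ minimizing $\frac1n\sum_j\ell(\nu,\hat s(x_j))$ to within $1/n$.
> - Set $\hat L(x,z)=r_{\hat\nu}(\hat s(x))(z)/\hat\nu(z)$.
>
> **Stage II: Balance them.** Let $w_1$ be uniform on $\mathcal Z$ and $\beta=\min\{1/2,\sqrt{\log K/(n\rho)}\}$. For $t=1,\dots,n$:
> - Set $f_t(x)=\arg\max_y\sum_c w_t(y,c)\hat L(x,y,c)$.
> - Set $g_t(z)=\rho\,\hat L(x'_t,z)\,\mathbb 1(f_t(x'_t)\neq z_1)$ and $w_{t+1}(z)\propto w_t(z)e^{\beta g_t(z)}$.
>
> **Output:** the classifier $\hat f$ that applies a uniformly random $f_t$.

Stage I is a convex program in $(n+1)K$ variables. The foundation model stays frozen.

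### 5.1. A guarantee for every distribution

We now drop the assumption that $P$ is factorized. The *synergy* of the attributes (Griffith & Koch, 2014; Bertschinger et al., 2014) is
$$\mathrm{Syn}(P)=I_P(x;z)-\inf_Q I_Q(x;z),$$
where $Q$ ranges over laws that agree with $P$ on each pair $(x,z_i)$. It vanishes for factorized $P$ (App. A).

**Theorem 5.1** (label-free oracle inequality). *Let $P$ be any law with $\min_z\pi(z)\ge\rho$, and let $\hat s$ be $\eta$-accurate with $\eta\le1/2$. Put*
$$\mathcal E=\frac1\rho\Big(\mathrm{Syn}(P)+\eta\log\frac1{\rho\eta}+\frac{K\log(n/\rho)}n\Big).$$
*Then Algorithm 1 satisfies*
$$\mathbb E\max_z\int\Big(\sqrt{\hat L(x,z)}-\sqrt{L_P(x,z)}\Big)^2d\mu\le C\mathcal E,\qquad \mathbb E\,\mathrm{err}^{\rm wg}(\hat f)\le\mathrm{opt}+C\sqrt{\mathcal E}.$$

The bound involves neither the image dimension, nor the complexity of a classifier family, nor the accuracy with which the confounder can be predicted. It holds even when $\pi$ is not identifiable. The proof is in App. B.

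### 5.2. All three terms are necessary

**Theorem 5.2** (lower bound). *Let $\mathcal Z=\{\pm1\}\times\{-1,0,1\}$, $\rho\le1/10$, $S,\eta\ge0$ and $n\ge1$. Consider any learner given the whole function $\hat s$, the marginals $\pi_i$ and $2n$ unlabeled images. There is a law $P$ with $\min_z\pi(z)\ge\rho$ and $\mathrm{Syn}(P)\le S$, together with $\eta$-accurate scores, for which*
$$\mathbb E\,\mathrm{err}^{\rm wg}(\hat f)\ge\mathrm{opt}+\frac1C\min\Big\{1,\sqrt{\frac{S+\eta+1/n}{\rho}}\Big\}.$$

The proof is in App. C. Up to logarithms, prompts can be guaranteed to replace labels exactly when synergy, score error and $1/n$ are all small relative to the rarest group.

### 5.3. Exponentially many groups

With $m$ binary attributes, $\rho\le2^{-m}$, so Theorem 5.1 needs exponentially many images. This cost disappears if the attributes interact in pairs. An *Ising prior of width $\lambda$* on $\{\pm1\}^m$ is
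$$\pi_\theta(z)\propto\exp\Big(\sum_i\theta_iz_i+\sum_{i<j}\theta_{ij}z_iz_j\Big),\qquad |\theta_i|+\sum_{j\ne i}|\theta_{ij}|\le\lambda\ \text{ for all } i.$$
Run Stage I over these priors in place of $\mathcal N_\rho$, and set
$$\hat W_y(x)=\sum_c\frac{r_{\hat\nu}(s(x))(y,c)}{\hat\nu(y\mid c)},\qquad \hat q=\frac{\hat W_+}{\hat W_++\hat W_-}.$$
The target is $q^\star=\Lambda/(1+\Lambda)$, the class-balanced posterior given only the robust feature $u_1$.

**Theorem 5.3** (unseen groups). *Assume exact scores, an Ising prior of width $\lambda$, and independent mechanisms with $\mathrm{TV}(M_i(\cdot\mid+),M_i(\cdot\mid-))\ge\gamma>0$ for all $i$. Then $n=\mathrm{poly}(m,e^\lambda,1/\gamma,1/\varepsilon)$ unlabeled images give $\mathbb E\|\hat q-q^\star\|_{L^\infty(\mu)}\le\varepsilon$. A randomized threshold of $\hat q$, chosen without labels, has expected worst-group error at most $\mathrm{opt}+\varepsilon$ over all $2^m$ groups.*

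The proof is in App. D.

## 6. Related Work

**Zero-shot robustness.** Chuang et al. (2023) and Adila et al. (2024) remove prompted directions by projection. The latter bound the remaining concept coefficients in an orthogonal concept model. Lu et al. (2025) translate image embeddings along spurious prompts. Hasanebrahimi et al. (2026) rescale scores by densities estimated from group reference sets, and relate the result to a log-likelihood up to a bounded remainder. Our guarantees concern the worst-group error itself, compare with all classifiers, and use no group examples.

**Combining datasets.** When two variables are never observed together, group disparities are in general only partially identified (Kallus et al., 2022). Koo et al. (2026) also couple conditional marginals by entropic transport. They specify a cost and tune its strength with auxiliary joint information. Under factorization, we show that the reference table can be learned from the marginals alone.

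**Information decomposition.** The minimum-information coupling is due to Griffith & Koch (2014) and Bertschinger et al. (2014). Banerjee et al. (2018) compute it through a double minimization like (1). The closest mathematical precedent is Rauh et al. (2021, Remark 3.2 and Lemma 3.5). For two attributes and finite $x$, they show that interior optimizers are characterized by rank-one conditionals, and that optimizers share their conditionals. This contains the uniqueness part of Theorem 4.1 in that case. Liang et al. (2023) estimate such decompositions with Sinkhorn scaling, and Ver Steeg et al. (2017) propose low synergy as a criterion for disentanglement. What we add is the use of this coupling to recover hidden groups from prompts, and the statistical theory of Sec. 5.

**Proof tools.** Lemma B.2 adapts the Hellinger argument of Barron & Cover (1991) to a likelihood that the learner cannot evaluate. Stage II is the game-solving method of Freund & Schapire (1999). Passing from Ising moments to parameters through symmetrized KL follows Santhanam & Wainwright (2012).

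## 7. Conclusion and Limitations

Single-attribute prompts and unlabeled images determine the optimal robust classifier whenever the likelihood factorizes. Synergy measures the worst-case loss when it does not.

The attributes must be named in advance. The scores must approximate the posteriors of the distribution that supplies the unlabeled images, although test-time group proportions are arbitrary. Our bounds match for fixed $K$, and the optimal dependence on $K$ remains open. Theorem 5.3 bounds sample size only, not running time, and assumes exact scores even on rare groups. We report no experiments, so whether current models meet these conditions is untested.

## Impact Statement

These results allow subgroup audits without collecting joint annotations. They also show that releasing predictors for sensitive attributes separately may reveal the joint distribution of those attributes.

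## A. Analysis of single-attribute prompts

Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The measure is $\mu$, counting measure, or their product, according to the arguments. Let $\mathrm{osc}$ denote maximum minus minimum.

The *box* of $s$ is $\prod_i\mathrm{supp}(s_i)$. It contains the support of every $r\in\Pi(s)$. If $L=\prod_ia_i$ is positive on the box, then
$$\sum_z r(z)\log L(z)=\sum_{i,b}s_i(b)\log a_i(b)\qquad\text{for all } r\in\Pi(s).\tag{2}$$

**Lemma A.1.** *Let $\nu,\nu'>0$.*

*(a) The ratio $r_\nu(s)/\nu$ is a product function that is positive exactly on the box of $s$.*

*(b) $|\ell(\nu,s)-\ell(\nu',s)|\le\|\log(\nu/\nu')\|_\infty$.*

*(c) If $\mathrm{osc}\log(\nu/\nu')\le\delta$, then $r=r_\nu(s)$ and $r'=r_{\nu'}(s)$ satisfy $\|r-r'\|_1\le\delta/2$ and $h(r,r')\le\delta/2$.*

*Proof.* Part (a) is classical (Csiszár, 1975). The minimizer is unique by strict convexity. It is positive on the box, because $\bigotimes_i s_i$ is feasible and $t\log t$ has slope $-\infty$ at zero. Lagrange multipliers then give the product form. Part (b) is immediate from (1).

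For (c), let $J=\sum_z(r-r')\log(r/r')$. By (a) and (2),
$$J=\sum_z(r-r')\log(\nu/\nu')\le\delta\,\mathrm{TV}(r,r').$$
Pinsker's inequality gives $J\ge4\,\mathrm{TV}^2$. Hence $\mathrm{TV}\le\delta/4$ and $h^2\le J\le\delta^2/4$. ∎

For any $Q$ with image marginal $\mu$, we have $I_Q(x;z)=\inf_{\nu>0}\mathbb E_\mu\mathrm{KL}(Q(\cdot\mid x)\|\nu)$. Exchanging the two infima gives
$$\inf_{\nu>0}F(\nu)=I_P(x;z)-\mathrm{Syn}(P).\tag{3}$$

**Proof of Theorem 4.1.** Write $L_P=\prod_i a_i$. If $a_i(x,b)=0$ then $s_i(b\mid x)=0$, so $L_P(x,\cdot)$ is positive on the box of $s(x)$. Both $r=r_\nu(s(x))$ and $P(\cdot\mid x)$ lie in $\Pi(s(x))$. By (2),
$$\mathbb E_\mu\sum_zr(z)\log L_P(x,z)=\mathbb E_P\log L_P=I_P(x;z).$$
Therefore
$$F(\nu)-I_P(x;z)=\mathbb E_\mu\sum_zr(z)\log\frac{r(z)}{\nu(z)L_P(x,z)}=\mathrm{KL}(Q^\nu\|P^\nu)\ge0.$$
Using $P(\cdot\mid x)$ as a feasible point in (1) gives $F(\pi)\le I_P(x;z)$. So equality holds, which proves the identity. By (3), it also shows that $\mathrm{Syn}(P)=0$.

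A positive minimizer has $Q^\nu=P^\nu$. Comparing densities gives the formula for $dP_z/d\mu$. Comparing image marginals gives $\sum_z\nu(z)P_z=\sum_z\pi(z)P_z$, which proves the last claim. ∎

**Proof of Corollary 4.2.** Let $\vartheta_t(c)$ be the coefficient of $s_2(c\mid x)$ in the sum. It is strictly increasing in $t\in[0,\infty]$. Bayes' rule gives $P(y=+\mid x,c)=\vartheta_{\Lambda}(c)$. The displayed expression therefore equals $\sum_cs_2(c\mid x)(\vartheta_\Lambda(c)-\vartheta_t(c))$. ∎

## B. Worst-group guarantees for Prompt Coupling

We compare both $L_P$ and $\hat L$ with one product function. Call a product function $L$ *admissible* if $\int L(x,z)\,d\mu\le1$ for every $z$, and $L(x,\cdot)$ is positive on the box of $\hat s(x)$. For such $L$, abbreviate $r_\nu=r_\nu(\hat s(x))$ and define
$$D_\nu(x)=\sum_zr_\nu(z)\log\frac{r_\nu(z)}{\nu(z)L(x,z)}.$$
By (2), $D_\nu(x)-\ell(\nu,\hat s(x))$ does not depend on $\nu$. Stage I therefore minimizes the empirical mean of $D_\nu$ without knowing $L$.

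**Lemma B.1** (a factorized approximation). *For $0<\eta\le1/2$ there is an admissible $L$ for which both $\mathbb E_P\log(L_P/L)$ and $\mathbb E_\mu D_\pi$ are at most*
$$\varepsilon_0:=\mathrm{Syn}(P)+C\eta\log\frac1{\rho\eta}.$$

*Proof.* **Step 1: exact scores.** Let $\nu$ minimize $F(\nu)-\frac\eta K\sum_z\log\nu(z)$. A positive minimizer exists because $F$ is continuous and nonnegative. Put $r(z\mid x)=r_\nu(s(x))(z)$ and $\bar r=\mathbb E_\mu r$.

With $r$ held fixed, $\nu$ must minimize $-\sum_z(\bar r(z)+\eta/K)\log\nu(z)$. Hence $(1+\eta)\nu=\bar r+\eta/K$. The product function $L^0=r/((1+\eta)\nu)$ thus has $\int L^0(x,z)\,d\mu\le1$ for all $z$. By (2) and (3),
$$\mathbb E_P\log(L_P/L^0)=I_P(x;z)-F(\nu)+\log(1+\eta)\le\mathrm{Syn}(P)+\eta .$$

**Step 2: smoothing.** Write $L^0=w(x)\prod_ip_i(z_i\mid x)$ with probability vectors $p_i$. Then $w=\sum_zL^0>0$ and $\mathbb E_\mu w\le K$. Set $\tau=\eta/(Km)$ and
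$$L=\frac{w(x)}{1+2\eta}\prod_i\big(p_i(z_i\mid x)+\tau\big).$$
We have $\prod_i(p_i+\tau)-\prod_ip_i\le(1+\tau)^m-1\le2\eta/K$, so $L$ is admissible. Since $L\ge L^0/(1+2\eta)$, we also have $\mathbb E_P\log(L_P/L)\le\mathrm{Syn}(P)+3\eta$.

**Step 3: inexact scores.** Fix $x$. Let $p=P(\cdot\mid x)$ and $\eta(x)=\sum_i\mathrm{TV}(s_i,\hat s_i)$. Draw $z\sim p$, and pass each coordinate through a maximal coupling of $s_i$ with $\hat s_i$. The result $z'$ has a law $p'\in\Pi(\hat s(x))$, and $e(x):=\Pr(z'\ne z)\le\eta(x)$.

By (2) and the optimality of $r_\pi$, we have $D_\pi(x)\le\sum p'\log\frac{p'}{\pi L}$. Fano's inequality gives $H(p)-H(p')\le H_2(e(x))+e(x)\log K$, where $H_2$ is binary entropy. Also $\mathrm{osc}\log\pi\le\log(1/\rho)$, and each $\log(p_i+\tau)$ has oscillation at most $\log(1+1/\tau)$. Hence
$$D_\pi(x)\le\sum_z p\log\frac p{\pi L}+H_2(e(x))+\eta(x)\log\frac{K(1+1/\tau)}\rho .$$
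The first term has mean $\mathbb E_P\log(L_P/L)$. The second has mean at most $H_2(\eta)$, by concavity. Since $m\le K\le1/\rho$, the claim follows. ∎

**Lemma B.2** (Stage I). *Let $L$ be admissible with $\mathbb E_\mu D_\pi<\infty$. Let $\mathcal N\ni\pi$ be a family of positive priors that has a $1/n$-net of size $N$ in the metric $\|\log(\nu/\nu')\|_\infty$. If Stage I is run over $\mathcal N$, then*
$$\mathbb E\,h^2(r_{\hat\nu},\hat\nu L)\le2\,\mathbb E_\mu D_\pi+\frac{12+4\log N}{n} .$$

*Proof.* Put $h_\nu=h(r_\nu,\nu L)$. Jensen's inequality gives $e^{-D_\nu(x)/2}\le\sum_z\sqrt{r_\nu\,\nu L}$. Both $r_\nu$ and $\nu L$ have total mass at most one, so
$$\mathbb E_\mu e^{-D_\nu/2}\le1-h_\nu^2/2\le e^{-h_\nu^2/2}.$$
Thus $X_\nu=nh_\nu^2-\sum_jD_\nu(x_j)$ satisfies $\mathbb Ee^{X_\nu/2}\le1$. The maximum of $X_\nu$ over the net therefore has expectation at most $2\log N$.

Let $\tilde\nu$ be a net point within $1/n$ of $\hat\nu$. Lemma A.1(b) and the definition of $\hat\nu$ give $\sum_jD_{\tilde\nu}(x_j)\le\sum_jD_\pi(x_j)+2$. Hence
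$$\mathbb Eh_{\tilde\nu}^2\le\mathbb E_\mu D_\pi+(2+2\log N)/n.$$
Finally, $h(r_{\hat\nu},r_{\tilde\nu})\le1/n$ by Lemma A.1(c), and $h(\hat\nu L,\tilde\nu L)\le e^{1/(2n)}-1\le1/n$. So $h_{\hat\nu}^2\le2h_{\tilde\nu}^2+8/n^2$. ∎

**Lemma B.3** (Stage II). *Condition on Stage I. Let $\hat R_z(f)=\mathbb E[\hat L(x,z)\mathbb 1(f(x)\ne z_1)]$ with $x\sim\mu$, and let $V=\inf_f\max_z\hat R_z(f)$. If $\log K\le n\rho/4$, then*
$$\mathbb E\max_z\hat R_z(\hat f)\le V+4\beta(V+1).$$

*Proof.* Since $\hat L\le1/\rho$, we have $g_t\in[0,1]^{\mathcal Z}$. Apply $e^{\beta g}\le1+(\beta+\beta^2)g$ to the normalizing constants of the weights. This gives
$$\max_z\sum_tg_t(z)\le(1+\beta)\sum_t\langle w_t,g_t\rangle+\frac{\log K}\beta .$$
Given the past, $g_t(z)$ has mean $\rho\hat R_z(f_t)$. Since $f_t$ minimizes $\sum_zw_t(z)\hat R_z(f)$, we have $\mathbb E\langle w_t,g_t\rangle\le\rho V$.

Next put $Y_z=\sum_t[(1-\beta)\rho\hat R_z(f_t)-g_t(z)]$. The inequality $e^{-\beta g}\le1-\beta(1-\beta)g$ and iterated conditioning give $\mathbb Ee^{\beta Y_z}\le1$. So $\mathbb E\max_zY_z\le\log K/\beta$. Combining these bounds,
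$$(1-\beta)\,\mathbb E\max_z\hat R_z(\hat f)\le(1+\beta)V+\frac{2\log K}{\beta n\rho}=(1+\beta)V+2\beta .$$
Divide by $1-\beta\ge1/2$. ∎

**Proof of Theorem 5.1.** The algorithm does not use $\eta$, so the case $\eta=0$ follows by a limit. For $\eta>0$, take $L$ from Lemma B.1.

If $p$ is a probability density and $q$ has mass at most one, then $h^2(p,q)\le2-2\int\sqrt{pq}\le\int p\log(p/q)$. Applying this in each group gives
$$\rho\max_zh^2(L_P(\cdot,z),L(\cdot,z))\le\varepsilon_0.$$
Since $\hat\nu\ge\rho$, we also have
$$\rho\max_zh^2(\hat L(\cdot,z),L(\cdot,z))\le h^2(r_{\hat\nu},\hat\nu L).$$
Binning each $\log\nu(z)$ gives a net of $\mathcal N_\rho$ with $N\le(2+n\log(1/\rho))^K$. Let $d=\max_zh(\hat L(\cdot,z),L_P(\cdot,z))$. Lemma B.2 and the triangle inequality give $\mathbb Ed^2\le C\mathcal E$, which is the first claim.

For the second claim we may assume $\mathcal E\le1/4$, since otherwise it is trivial. Then Lemma B.3 applies, and $\beta\le\sqrt{\mathcal E}$. By Cauchy–Schwarz,
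$$\Delta:=\max_z\|\hat L(\cdot,z)-L_P(\cdot,z)\|_{L^1(\mu)}\le d(2+d),$$
so $\mathbb E\Delta\le C\sqrt{\mathcal E}$. Every $\hat R_z(f)$ is within $\Delta$ of the true group error. In particular, $V\le\mathrm{opt}+\Delta$. Therefore
$$\mathbb E\,\mathrm{err}^{\rm wg}(\hat f)\le\mathrm{opt}+2\,\mathbb E\Delta+4\beta(2+\mathbb E\Delta)\le\mathrm{opt}+C\sqrt{\mathcal E}.\qquad∎$$

## C. Proof of the lower bound

We build two laws, indexed by a sign $\chi$, that are hard to distinguish and require different classifiers. Let $0<\gamma\le\gamma_0$, for a small absolute constant $\gamma_0$.

**Construction.** We first define a base law $B^\chi$ with $y,c\in\{\pm1\}$ and prior $(1+\chi yc/2)/4$. Let $\zeta=C_0\gamma^2$. There are four *common* images $v\in\{\pm1\}^2$. Each has mass $(1-\zeta)/4$ and posterior
$$p^\chi(y,c\mid v)=\tfrac14\big(1+\gamma v_1y+2\gamma v_2c+t^\chi(v)\,yc\big).$$
Choose $t=t^\chi(v)$ so that the posterior and the prior have the same odds ratio:
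$$\frac{(1+t)^2-\gamma^2(v_1+2v_2)^2}{(1-t)^2-\gamma^2(v_1-2v_2)^2}=9^\chi .$$
The implicit function theorem gives $t^\chi(v)=\chi/2+O(\gamma^2)$. By symmetry, $t^-(v_1,v_2)=-t^+(-v_1,v_2)$. So the average of $t^\chi$ over $v$ is $\chi\bar t$, for some $\bar t=1/2+O(\gamma^2)$.

With the remaining probability $\zeta$, draw $(y,c)$ from $(1+\chi t'yc)/4$, where $(1-\zeta)\bar t+\zeta t'=1/2$, and emit a *rare* image specified below. For large $C_0$ we have $t'\in[1/4,3/4]$. The prior of $B^\chi$ is then as stated.

The law $P^\chi$ draws from $B^\chi$ with probability $8\rho$. Otherwise it sets $c=0$, draws $y$ uniformly and emits a separate image $o_y$. Every group has mass at least $\rho$.

The marginals $\pi_i$ do not depend on $\chi$. Neither do the masses and scores of the common images and the $o_y$. On these images the likelihood is a product function. Indeed, its nonzero part is either a single entry or a $2\times2$ block with odds ratio one.

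**No classifier suits both laws.** Let $\bar f(v)\in[-1,1]$ be the mean output of a classifier. Let $A_0,A_1,A_2$ be the averages of $\bar f$, $v_1\bar f$ and $v_2\bar f$ over $v$. Since $(1+\chi yc/2)^{-1}=\frac43(1-\chi yc/2)$,
$$B^\chi(v\mid y,c)=\tfrac14\Big(1+\tfrac{4\gamma}3\big[y(v_1-\chi v_2)+c(2v_2-\chi v_1/2)\big]\Big)+O(\gamma^2).$$
Rare images have mass $O(\gamma^2)$ in each group. The pair $(y,yc)$ takes all four sign patterns, so
$$\min_{y,c\in\{\pm1\}}\mathbb E[y\bar f\mid y,c]=-|A_0|+\tfrac{4\gamma}3\big[A_1-\chi A_2-|2A_2-\chi A_1/2|\big]+O(\gamma^2).$$
The rule $\bar f=(4v_1+\chi v_2)/5$, extended to predict $y$ on $o_y$, has $A_0=0$ and makes the bracket equal to $3/5$. For any fixed classifier, the average of the bracket over $\chi$ is at most $A_1-|A_1|/2\le1/2$.

The error on a group is $(1-\mathbb E[y\bar f\mid y,c])/2$. So every classifier has excess worst-group error, averaged over $\chi$, of at least
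$$\gamma/15-O(\gamma^2)\ge\gamma/20.\tag{4}$$

We now choose the rare images in three ways.

**Synergy.** Use a single rare image. Its scores are uniform on $\{\pm1\}$, so $\mu$ and the exact scores do not depend on $\chi$, and (4) applies to every learner.

The event $c=0$ is determined by $x$, and on this event so is $z$. The same holds for every $Q$ in the definition of synergy. Conditioning on this event gives $\mathrm{Syn}(P^\chi)\le8\rho\,I_{B^\chi}(x;z)$.

On common images the posterior is within $O(\gamma)$ of a prior that is at least $1/8$, so these contribute $O(\gamma^2)$ to $I_{B^\chi}$. The rare image contributes at most $\zeta\log8$. Thus $\mathrm{Syn}(P^\chi)\le C\rho\gamma^2$. Take $\gamma=\min\{\gamma_0,\sqrt{S/(C\rho)}\}$.

**Score error.** Let the rare image be a symbol $e_{(\chi y,c)}$. Each rare image determines its group, so both laws are factorized. The law $\mu$ does not depend on $\chi$. Report a uniform label score on rare images, and exact scores otherwise. These scores do not depend on $\chi$, and they are $4\rho\zeta$-accurate. So (4) applies with $\gamma=\min\{\gamma_0,\sqrt{\eta/(4C_0\rho)}\}$.

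**Sample size.** Let the rare image be $e_{(y,c)}$. Both laws are factorized and have the same exact score function. Take $\gamma=\min\{\gamma_0,(32C_0n\rho)^{-1/2}\}$. With probability at least $1-16n\rho\zeta\ge1/2$, the sample contains no rare image. Its conditional law then does not depend on $\chi$. Excess error is nonnegative, so by (4) its expectation is at least $\gamma/40$ for one value of $\chi$.

The largest of the three bounds proves Theorem 5.2. ∎

## D. Guarantees for exponentially many groups

Let $p_0=1/(1+e^{2\lambda})$. Under any Ising prior of width $\lambda$, each spin takes each value with probability at least $p_0$, given all the other spins.

**Step 1: the image distribution.** There are at most $m^2$ parameters, and $\|\log(\pi_\theta/\pi_{\theta'})\|_\infty\le2\|\theta-\theta'\|_1$. So the family has a net with $\log N\le m^2\log(2+4\lambda m^2n)$.

Apply Lemma B.2 with $L=L_P$, for which $D_\pi=0$ by Theorem 4.1. Marginalize over $z$ and use $\mathrm{TV}\le h$. Then $T:=\mathrm{TV}(\mu,\sum_z\hat\nu(z)P_z)$ satisfies
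$$\mathbb ET\le Cm\sqrt{\log(2+4\lambda m^2n)/n}.$$

**Step 2: the moments.** Choose a set $E_i$ whose probabilities $p_\pm=M_i(E_i\mid\pm)$ satisfy $p_+-p_-\ge\gamma$. Define
$$\psi_i(x)=\frac{2\cdot\mathbb 1(u_i\in E_i)-p_+-p_-}{p_+-p_-}.$$
Then $|\psi_i|\le2/\gamma$ and $\mathbb E[\psi_i\mid z]=z_i$. For $i\ne j$, conditional independence gives $\mathbb E[\psi_i\psi_j\mid z]=z_iz_j$. So all first and second moments of $\hat\nu$ and $\pi$ differ by at most $8T/\gamma^2$. The functions $\psi_i$ are used only in the analysis.

**Step 3: the parameters.** Let $\pi=\pi_\theta$ and $\hat\nu=\pi_{\theta+\alpha}$. Put $g(z)=\sum_i\alpha_iz_i+\sum_{i<j}\alpha_{ij}z_iz_j$, and let $v$ be its variance under any prior of width $\lambda$.

Conditioning on all spins except $i,j$ gives $v\ge4p_0^2\alpha_{ij}^2$. Conditioning on all except $i$ gives $v\ge2p_0\min_z(\alpha_i+\sum_{j\ne i}\alpha_{ij}z_j)^2$. Hence $|\alpha_{ij}|\le\sqrt v/(2p_0)$ and $|\alpha_i|\le m\sqrt v/(2p_0)$, so $\|\alpha\|_1\le m^2\sqrt v/p_0$.

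The width constraint is convex, and therefore
$$\frac{p_0^2\|\alpha\|_1^2}{m^4}\le\int_0^1\mathrm{Var}_{\pi_{\theta+t\alpha}}(g)\,dt=\mathbb E_{\hat\nu}g-\mathbb E_\pi g\le\frac{8T\|\alpha\|_1}{\gamma^2}.$$
It follows that $\delta:=\mathrm{osc}\log(\hat\nu/\pi)\le2\|\alpha\|_1\le16m^4T/(\gamma p_0)^2$.

**Step 4: uniform recovery.** Define $W_y$ as $\hat W_y$, with $\pi$ in place of $\hat\nu$. By Theorem 4.1, $W_y=\sum_c\pi(c)L_P(x,y,c)$. Independent mechanisms then give $W_+/(W_++W_-)=q^\star$.

We have $1/\hat\nu(y\mid c)\le1/p_0$ and $|1/\hat\nu(y\mid c)-1/\pi(y\mid c)|\le\delta/p_0$. With Lemma A.1(c), this gives $\|\hat W-W\|_1\le2\delta/p_0$ for almost every $x$. Moreover $\hat W_++\hat W_-\ge1$, and
$$\hat q-q^\star=\frac{(1-q^\star)(\hat W_+-W_+)-q^\star(\hat W_--W_-)}{\hat W_++\hat W_-}.$$
So $\Delta:=\|\hat q-q^\star\|_{L^\infty(\mu)}\le2\delta/p_0$, and
$$\mathbb E\Delta\le\frac{Cm^5}{\gamma^2p_0^3}\sqrt{\frac{\log(2+4\lambda m^2n)}n}.\tag{5}$$

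**Step 5: the threshold.** Fix $w=\varepsilon/4$. For $t\in[-w,1]$, let $f_t$ predict $+1$ with probability $\min\{1,\max\{0,(\hat q-t)/w\}\}$. The same rule with $q^\star$ in place of $\hat q$ depends only on $u_1$. It therefore has one error $e_y(t)$ on all groups with label $y$. Each group error of $f_t$ is within $\Delta/w$ of the corresponding $e_y(t)$.

By continuity, $e_+(t^*)=e_-(t^*)$ for some $t^*$. Let $t_0=\max\{t^*,0\}$ and $M=M_1(\cdot\mid+)+M_1(\cdot\mid-)$. A rule that predicts $+1$ with probability $\varphi(u_1)$ has weighted error
$$(1-t_0)e_++t_0e_-=1-t_0+\int\varphi\,(t_0-q^\star)\,dM.$$
The minimum is attained by $\mathbb 1(q^\star>t_0)$. It is at most $\mathrm{opt}$, because for a fixed $c$ every classifier is a randomized function of $u_1$. The ideal rule at $t^*$ differs from this indicator only where $|q^\star-t_0|\le w$. Since $M$ has mass two, $e_\pm(t^*)\le\mathrm{opt}+2w$.

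Choose $\hat t$ to minimize
$$\max_y\ \frac1{n\pi_1(y)}\sum_js_1(y\mid x'_j)\Pr(f_t(x'_j)\ne y),$$
where the probability is over the classifier's randomization. Each average is unbiased for the class-$y$ error of $f_t$. The rules $f_t$ are mixtures of thresholds of one fixed statistic, and $\pi_1(y)\ge p_0$. By the standard uniform convergence bound for thresholds, the expected deviation uniformly over $t$ is at most $C/(p_0\sqrt n)$. Hence
$$\mathbb E\,\mathrm{err}^{\rm wg}(f_{\hat t})\le\mathrm{opt}+2w+\frac{3\,\mathbb E\Delta}w+\frac C{p_0\sqrt n}.$$
Together with (5), this proves Theorem 5.3. ∎

## E. Proof of Proposition 3.1

Put $t_i=\tanh(u_i/\sigma^2)$. The posterior is proportional to $(1+\kappa yc)(1+t_1y)(1+t_2c)$, so
$$m_y=\frac{t_1+\kappa t_2}{1+\kappa t_1t_2},\qquad m_c=\frac{t_2+\kappa t_1}{1+\kappa t_1t_2}.$$
As $\kappa\to1$, both converge pointwise to $\tanh((u_1+u_2)/\sigma^2)$.

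**Zero-shot prediction and PfR.** The PfR objective splits into two testing problems, one for each value of $\mathrm{sign}(m_c)$. They have the same minimax error by symmetry, so any minimizer solves both. The variable $m_y$ has no atoms. By the Neyman–Pearson lemma, the minimizer therefore thresholds $m_y$ at a level depending on $\mathrm{sign}(m_c)$. Zero-shot prediction also has this form.

In each group, $u_1+u_2$ has a bounded density that does not depend on $\kappa$. So any rule of this form agrees with a function of $u_1+u_2$ with probability tending to one, uniformly in its thresholds. The groups $(+,-)$ and $(-,+)$ have opposite labels, and $u_1+u_2\sim\mathcal N(0,2\sigma^2)$ in both. Their errors therefore sum to $1-o(1)$.

**Projection.** We have
$$m_y-m_c=(1-\kappa)\frac{t_1-t_2}{1+\kappa t_1t_2}.$$
The fraction is at most $2/(1-|t_1|)$ in absolute value, and this bound is square integrable. By symmetry and conditional Jensen, $\mathbb Em_y^2=\mathbb Em_c^2\ge\mathbb Et_2^2>0$. Hence
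$$1-\kappa_\perp=\frac{\mathbb E(m_y-m_c)^2}{2\,\mathbb Em_c^2}=O((1-\kappa)^2).$$
It follows that $(m_y-\kappa_\perp m_c)/(1-\kappa)\to(t_1-t_2)/(1+t_1t_2)$ pointwise. The rule thus converges almost everywhere to $\mathrm{sign}(u_1-u_2)$, which has error $1/2$ on both groups with $y=c$. ∎
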